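# EXACT SIMULATION AND ESTIMATION OF DYNAMIC CHOICE MODELS USING MONTE CARLO

Claude

*Autonomous unpublished manuscript*

We study infinite horizon dynamic programs with bounded rewards, additive IID taste shocks and a general state space, given a simulator for the state transitions. We show that an action can be drawn *exactly* from the optimal choice probabilities, without solving the Bellman equation, using a number of simulator calls whose mean is bounded independently of the state space. This holds at every discount factor below one, provided that the corresponding static choice problem can be simulated in the same sense. The proviso is necessary, and it is met by logit, nested logit and probit shocks. For these models, with a finite choice set and under smoothness and identification conditions, we obtain a simulated likelihood estimator that is root-$n$ consistent and asymptotically normal with a bounded expected number of calls per observation. In the logit case, the worst-case cost of an exact draw is exponential in the effective horizon, and we show that this cannot be avoided.

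KEYWORDS: Value iteration, Monte Carlo, dynamic discrete choice, exact simulation, simulated likelihood.

## 1. INTRODUCTION

Much empirical work in economics treats observed choices as the solution of a stochastic dynamic program (SDP). To estimate such a model, the researcher must solve it at many parameter values. When the state has more than a few components, each solution is a costly approximation, and its errors are passed on to the estimates.

Monte Carlo is a standard way to reduce the cost (Keane and Wolpin, 1994; Rust, 1997). Pál and Stachurski (n.d.) replace the integral in the Bellman operator by an average over one fixed sample of shocks. They prove that the resulting fixed point converges as the sample grows, and they cite repeated solution during estimation as a motivation. With a finite budget, however, value function iteration (VFI) must be stopped, its iterates must be approximated, and the simulation errors pass through a maximum. The result is in general biased, and the bias does not average out across observations.

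Static models are different. Their choices can be simulated without bias, so a fixed number of simulations per observation is enough for root-$n$ inference (McFadden, 1989; Pakes and Pollard, 1989). It is natural to ask how many simulations a dynamic model requires.

In this paper we show that a bounded expected number is again enough. We treat SDPs with bounded rewards and additive IID taste shocks, as in Rust (1987). The discount factor is any $\rho\in(0,1)$, and the state space can have any dimension. No continuity in the state is assumed, and the next state need not have a density. There are three main results.

1. The optimal infinite horizon choice can be simulated exactly, at bounded expected cost, if and only if a static choice problem with the same taste shocks can (theorems 4.1 and 4.2). This covers logit, nested logit and probit shocks, and logit choice over a continuum. The same algorithm gives a bounded, unbiased estimate of the value of any given state.

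2. For finite choice sets and real analytic choice probabilities, a smoothly parameterized model has a simulated log-likelihood that is smooth and exactly unbiased. It is built from draws that are made once and reused at every parameter value. Under standard identification conditions, its maximizer is root-$n$ consistent and asymptotically normal with one replication per observation (theorem 5.1).

3. For logit choice with rewards in $[0,R]$, a short explicit algorithm needs at most $\exp\{(R+4\sqrt R)/(1-\rho)\}$ simulator calls on average. Exponential dependence on $1/(1-\rho)$ is unavoidable, even with two actions (theorem 6.1 and proposition 6.1).

The idea is as follows. By the envelope theorem, the $k$-th increment of VFI is the expected discounted reward at the end of a single path of length $k$. Along this path the agent acts as if her horizon were shorter than $k$. Her choices can in turn be generated from earlier increments. The recursion branches, but horizons decrease along every branch and long horizons are rare. These two facts keep its expected size finite for every $\rho<1$.

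The closest earlier work gives approximations. Rust (1997) breaks the curse of dimensionality under conditions on transition densities that Bray (2022) shows to be restrictive. Kearns, Mansour and Ng (2002) approximate the value of one state at a cost independent of the state space, and Beck et al. (2025) obtain a cost polynomial in $1/\epsilon$ for accuracy $\epsilon$. Without taste shocks, the exponent must grow with the smaller of the dimension and the horizon (Belomestny, 2026). With logit shocks, Grill et al. (2019) obtain $\epsilon^{-4}$ up to logarithms, and Meunier, Reisinger and Zhang (2025) obtain polynomial bounds for general action spaces. Our result gives the optimal order $\epsilon^{-2}$, with no bias. Unbiased estimators are known for nested expectations of fixed finite depth (Syed and Wang, 2023), but they are unbounded and do not produce exact choices. In estimation, Hotz et al. (1994) avoid solving the model by forward simulation, but they need first-stage estimates of the choice probabilities at the simulated states. To our knowledge, exact simulation of the infinite horizon model is new.

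Several of our tools are borrowed. The static problem is a Bernoulli factory problem (Keane and O'Brien, 1994; Nacu and Peres, 2005), solved for logit choice by Dughmi et al. (2021). Controlling a recursion through decreasing random labels is familiar from Nguyen and Onak (2008). The simulated likelihood combines inverse binomial sampling (DeGroot, 1959; van Opheusden, Acerbi and Ma, 2020) with reweighting across parameter values (Ackerberg, 2009).

Section 2 collects preliminaries, and section 3 describes the model. Section 4 treats exact simulation, section 5 estimation, and section 6 rates and costs. Section 7 concludes, and section 8 contains the deferred proofs.

## 2. PRELIMINARIES

All spaces are standard Borel and all maps are measurable. A *$p$-coin* is a source of independent $\{0,1\}$-valued variables with mean $p$.

A family of nonnegative random variables has *uniformly exponential tails* if there is a $C<\infty$ such that $\mathbf E e^{N/C}\le e$ for each member $N$. This is equivalent to a common bound $\mathbf P\{N>t\}\le c_1e^{-c_2t}$ with $c_2>0$. By Jensen's inequality, it implies

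$$\mathbf E e^{\lambda N}\le e^{C\lambda}\qquad(0\le\lambda\le 1/C)\tag{1}$$

A randomized procedure is called *fast* if its cost has uniformly exponential tails as its inputs vary.

**LEMMA 2.1** *Let a procedure run through $K$ stages, where the past determines whether the next stage takes place. If $K$ has uniformly exponential tails, and so do the stage costs conditional on the past, then the procedure is fast.*

PROOF: Let $N_i$ be the cost of stage $i$, with $N_i=0$ for $i>K$. Successive conditioning gives $\mathbf E e^{(N_1+\dots+N_k)/C}\le e^k$. The total cost therefore exceeds $t$ with probability at most $\mathbf P\{K>k\}+e^{k-t/C}$. Take $k=\lfloor t/(2C)\rfloor$. *Q.E.D.*

The next result is needed only for taste shocks other than logit.

**THEOREM 2.1** (Nacu and Peres, 2005) *Let $I\subset(0,1)$ be a closed interval and let $f\colon I\to(0,1)$ be real analytic. There is a procedure that turns a $p$-coin, with $p\in I$ unknown, into an $f(p)$-coin. The number of tosses it uses has uniformly exponential tails over $p\in I$.*

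## 3. SET UP

### 3.1. The Model

An agent in state $x\in\mathbb X$ observes her current taste shocks and chooses an action $a\in\mathbb A$. She receives $r(x,a)\in[0,R]$ plus the taste shock attached to $a$. The next state is $F(x,a,U)$, where the distribution of the shock $U$ may depend on $(x,a)$. We write $P(\cdot\,|\,x,a)$ for the distribution of the next state. Taste shocks are IID over time and independent of the other shocks. The discount factor is $\rho\in(0,1)$, and we set

$$H:=\frac1{1-\rho},\qquad B:=RH$$

Given bounded action values $q\colon\mathbb A\to\mathbb R$, let $G(q)$ be the expected maximum of value plus taste shock, and let $\pi[q]$ be the distribution of the maximizer. We consider two cases.

**(D)** *Discrete choice.* Here $\mathbb A=\{1,\dots,J\}$ and $G(q)=\mathbf E\max_a(q_a+\varepsilon_a)$, where $\varepsilon$ is integrable and has a density on $\mathbb R^J$. We subtract a constant from the shocks so that $G(0)=0$. The function $G$ is continuously differentiable, and $\pi[q]=\nabla G(q)$.

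**(L)** *Logit choice.* Here $\mathbb A$ is arbitrary and $\mu$ is a probability on $\mathbb A$ from which we can sample. We define $G(q)=\log\int e^{q}\,d\mu$ and $\pi[q](da)=e^{q(a)-G(q)}\mu(da)$.

In both cases, $G$ is nonexpansive in the supremum norm, $G(q+c)=G(q)+c$ and $\pi[q+c]=\pi[q]$ for constants $c$, and

$$G(q+h)-G(q)=\int_0^1\!\!\int h\;d\pi[q+th]\;dt\tag{2}$$

The Bellman operator acts on bounded functions of $(x,a)$ by

$$Tq(x,a):=r(x,a)+\rho\int G(q(x',\cdot))\,P(dx'|\,x,a)$$

It is a contraction of modulus $\rho$. Let $Q$ be its fixed point. The value function is $V(x):=G(Q(x,\cdot))$, and the optimal choice at $x$ has distribution $\pi[Q(x,\cdot)]$.

Our procedures know $\rho$, $R$ and $G$. They access the rest of the model through two operations, available at any pair $(x,a)$: generating a next state, and tossing an $r(x,a)/R$-coin. Each use of either operation is called a *draw*, and cost means the number of draws. Cost bounds are uniform over states and over all models with the given $\rho$, $R$ and $G$.

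### 3.2. Value Function Iteration

Let $Q_k:=T^k0$ and $Q_\infty:=Q$. We extend the iterates to fractional horizons by linear interpolation:

$$Q_{k+t}:=Q_k+t(Q_{k+1}-Q_k)\qquad(0\le t\le1)$$

For $s\in[0,\infty]$, let $\pi_s(\cdot\,|\,x):=\pi[Q_s(x,\cdot)]$. Thus $\pi_\infty$ is the optimal choice rule. Define the scaled increments

$$h_k:=\frac{Q_{k+1}-Q_k}{R\rho^k}\qquad(k=0,1,\dots)$$

Finally, let $\tau$ be a random horizon with density $(1-\rho)\rho^{\lfloor t\rfloor}$ on $[0,\infty)$.

**LEMMA 3.1** *We have $h_0=r/R$ and, for $k\ge1$,*

$$h_k(x,a)=\int\!\!\int_{k-1}^{k}\!\int h_{k-1}(x',a')\,\pi_s(da'|\,x')\;ds\;P(dx'|\,x,a)\tag{3}$$

*In particular, $0\le h_k\le1$. Moreover, for all $s\in[0,\infty]$,*

$$Q_s(x,a)=B\,\mathbf E\big[\mathbf 1\{\tau<s\}\,h_{\lfloor\tau\rfloor}(x,a)\big]\tag{4}$$

*and*

$$V(x)=B\,\mathbf E\int h_{\lfloor\tau\rfloor}(x,a)\,\pi_\tau(da\,|\,x)\tag{5}$$

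PROOF: Since $G(0)=0$, we have $Q_1=r$. By (2),

$$G(Q_{k+1}(x,\cdot))-G(Q_k(x,\cdot))=R\rho^k\int_k^{k+1}\!\!\int h_k(x,a)\,\pi_s(da\,|\,x)\,ds\tag{6}$$

Substituting (6), with $k-1$ in place of $k$, into $Q_{k+1}-Q_k=TQ_k-TQ_{k-1}$ gives (3). Equation (4) restates $Q_s=\int_0^sR\rho^{\lfloor t\rfloor}h_{\lfloor t\rfloor}\,dt$. Summing (6) over $k$ gives (5). *Q.E.D.*

### 3.3. The Static Problem

Suppose that each action $a$ comes with an $m(a)$-coin, where $m\colon\mathbb A\to[1/4,3/4]$ is unknown. A *static sampler of scale $b$* is a randomized procedure that tosses these coins, halts almost surely, and returns an action with distribution $\pi[bm]$, whatever $m$ may be. Its cost is the number $K$ of tosses.

**EXAMPLE 3.1** In case (L), draw $a$ from $\mu$ and toss its coin a Poisson($b$) number of times. Return $a$ if no toss shows 0, and start again otherwise. Action $a$ is accepted with probability $e^{-b(1-m(a))}$, so the output has distribution $\pi[bm]$. Each round succeeds with probability at least $e^{-b}$, so the sampler is fast by lemma 2.1. This is the basic exponential Bernoulli race of Dughmi et al. (2021).

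## 4. EXACT SIMULATION

Fix a static sampler of scale $2B$. The following two procedures call each other, and every call uses fresh randomness.

**Algorithm 1:** Coin$(k,x,a)$

1. for $j=k,k-1,\dots,1$:
   - replace $x$ by a draw from $P(\cdot\,|\,x,a)$;
   - generate $s$ uniformly on $(j-1,j)$;
   - replace $a$ by Choice$(s,x)$;
2. return a toss of the $r(x,a)/R$-coin.

**Algorithm 2:** Choice$(s,x)$

1. run the static sampler, answering each request to toss coin $a$ as follows:
   - with probability $1/2$, report the toss of a fair coin;
   - otherwise generate $\tau$, and report Coin$(\lfloor\tau\rfloor,x,a)$ if $\tau<s$ and 0 if $\tau\ge s$;
2. return the action chosen by the sampler.

We also define Value$(x)$. It generates $\tau$, sets $a=$ Choice$(\tau,x)$, and returns $B\cdot$Coin$(\lfloor\tau\rfloor,x,a)$.

**THEOREM 4.1** *Suppose that the static sampler satisfies $\mathbf EK\le C$ for all $m$, where $C\ge1$. Then, for every $\rho\in(0,1)$ and $x\in\mathbb X$,*

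1. *Choice$(\infty,x)$ returns an action with distribution exactly $\pi_\infty(\cdot\,|\,x)$, using at most $e^{CH}$ draws on average;*
2. *Value$(x)$ returns an element of $\{0,B\}$ with mean $V(x)$, using at most $2e^{CH}$ draws on average; and*
3. *if the static sampler is fast, then so are both procedures.*

PROOF: We show by induction on $k$ that Coin$(k,x,a)$ halts almost surely and has mean $h_k(x,a)$. This is clear for $k=0$. Suppose that it holds at all levels below $k$, and let $s\le k$. Since $\lfloor\tau\rfloor<k$ whenever $\tau<s$, Choice$(s,x)$ calls Coin only at those levels. By (4), the reports for action $a$ are tosses of a coin with mean

$$m(a)=\frac14+\frac{Q_s(x,a)}{2B}\in\Big[\frac14,\frac34\Big]$$

Hence Choice$(s,x)$ halts almost surely, and its output has distribution

$$\pi[2Bm]=\pi[B/2+Q_s(x,\cdot)]=\pi_s(\cdot\,|\,x)$$

After its first pass through the loop, Coin$(k,x,a)$ continues as Coin at level $k-1$. By (3), its mean is $h_k(x,a)$, and the induction is complete. The argument for Choice now applies to $s=\infty$ as well. The mean of Value$(x)$ is given by (5).

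To bound the cost, define

$$d_k:=C(1-\rho)\sum_{j<k}\rho^jc_j,\qquad c_k:=(k+1)(1+d_k)$$

We claim that the expected number of draws is at most $d_k$ for Choice$(s,x)$ with $s\le k$, and at most $c_k$ for Coin$(k,x,a)$. Suppose that this holds below level $k$. Conditional on the past, each request by the static sampler costs at most $(1-\rho)\sum_{j<k}\rho^jc_j$ on average. There are at most $C$ requests on average, which gives the bound $d_k$. Coin$(k,x,a)$ makes $k+1$ draws of its own and $k$ calls to Choice, which gives the bound $c_k$. In the same way, Choice$(\infty,x)$ costs at most $d_\infty:=\lim_k d_k$ on average.

From the definitions,

$$1+d_{k+1}=(1+d_k)\big[1+C(1-\rho)(k+1)\rho^k\big]$$

Since $d_0=0$ and $\sum_k(k+1)\rho^k=H^2$, we obtain $1+d_\infty\le e^{CH}$. The expected cost of Value$(x)$ is at most $d_\infty+d_\infty/C\le2e^{CH}$. This proves parts 1 and 2. Part 3 is proved in section 8. *Q.E.D.*

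The hypothesis on the static problem cannot be dropped. To see why, consider the following model.

**EXAMPLE 4.1** There is an initial state $x_0$ with zero reward, a good absorbing state with reward $R$, and a bad absorbing state with zero reward. Action $a$ leads from $x_0$ to the good state with probability $m(a)$, and to the bad state otherwise. The absorbing states have values $B$ and 0, so $Q(x_0,a)=\rho Bm(a)$.

A transition from $(x_0,a)$ is a toss of an $m(a)$-coin, and no other draw depends on $m$. Any exact simulator of the dynamic model is therefore a static sampler of scale $\rho B$. Together with theorem 4.1, this proves part 1 of the next result. Part 2 is example 3.1, and part 3 is proved in section 8.

**THEOREM 4.2** *Fix $\rho\in(0,1)$ and $G$.*

1. *Optimal choices can be simulated exactly at bounded expected cost, for each $R$, if and only if there is a static sampler with bounded expected cost at each scale. The same equivalence holds for fast procedures.*
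2. *In case (L), fast static samplers exist at every scale.*
3. *In case (D), fast static samplers exist at every scale if and only if $G$ is real analytic on $\mathbb R^J$. In that event, all choice probabilities are strictly positive.*

**EXAMPLE 4.2** For nested logit, $G$ is built from exponentials, sums, powers of positive functions and a logarithm, so it is real analytic. For probit with a nonsingular covariance matrix, $G$ is the convolution of a Lipschitz function with a Gaussian density, and is again real analytic.

## 5. ESTIMATION WITH A FIXED NUMBER OF SIMULATIONS

In this section we assume case (D) with $G$ real analytic. The rewards and the distribution of $U$ depend on a parameter $\theta$ in a compact convex set $\Theta\subset\mathbb R^p$ with nonempty interior. We write $\pi^\theta$ for the optimal choice rule.

An observation $y$ records choices $a_1,\dots,a_{\bar t}$ over a fixed number of periods, along with other data. The state in period $t$ is $\xi_t(y,\zeta)$, where $\zeta$ is unobserved and has a distribution $\nu_\theta(\cdot\,|\,y)$ from which we can sample. The log-likelihood of the choices is

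$$\ell_\theta(y):=\log\int\prod_{t=1}^{\bar t}\pi^\theta\big(a_t\,|\,\xi_t(y,\zeta)\big)\,\nu_\theta(d\zeta\,|\,y)\tag{7}$$

When states are observed, $\zeta$ is degenerate and (7) is the choice part of Rust's (1987) likelihood. In general, $\zeta$ can contain random effects, or the innovations of an exogenous and serially correlated unobservable. Generating $\zeta$ counts as a draw. We assume the following.

(i) The reward $r_\theta(x,a)$ is twice continuously differentiable in $\theta$. It and these derivatives are bounded uniformly in $(\theta,x,a)$.

(ii) The objects $\rho$, $G$, $F$ and $\xi_t$ do not depend on $\theta$. The conditional distributions of $U$ and of $\zeta$ have strictly positive densities $f_\theta$, twice continuously differentiable in $\theta$, with respect to measures that do not depend on $\theta$. For $w$ drawn from $f_\vartheta$, the variable
$$M(w):=\sup_{\theta\in\Theta}\big(\|\nabla\log f_\theta(w)\|+\|\nabla^2\log f_\theta(w)\|\big)$$
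has uniformly exponential tails as $\vartheta$ and the conditioning variables vary.

(iii) The observations $Y_1,Y_2,\dots$ are IID. The function $\theta\mapsto\mathbf E\,\ell_\theta(Y_1)$ has a unique maximizer $\theta_0$, which is interior to $\Theta$, and its Hessian $-\mathcal H$ at $\theta_0$ is nonsingular.

The density condition in (ii) holds with $f_\theta\equiv1$ for any shock whose distribution is free of $\theta$. It also holds for normal shocks whose means and variances satisfy the conditions in (i), with variances bounded away from zero.

**LEMMA 5.1** *Under (i)–(ii), there is a fast procedure that, given $y$, returns a random function $\theta\mapsto\hat\ell_\theta(y)$. This function is twice continuously differentiable, and*

$$\mathbf E\,\hat\ell_\theta(y)=\ell_\theta(y)\ \text{ for all }\theta\in\Theta,\qquad\sup_y\,\mathbf E\sup_{\theta\in\Theta}\|\nabla^j\hat\ell_\theta(y)\|^2<\infty\quad(j=0,1,2)$$

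*The bounds depend only on $\rho$, $G$, $\Theta$, $\bar t$ and the constants in (i)–(ii).*

PROOF: Adding a constant to all rewards does not affect choices. We may therefore choose $R$ so that $r_\theta/R\in[1/4,3/4]$ throughout. The reward coins then satisfy the density condition in (ii) as well.

Fix $\vartheta\in\Theta$, and make all draws under $\vartheta$. A *trial* generates $\zeta$ and then calls Choice$(\infty,\xi_t(y,\zeta))$ once for each $t$. It succeeds if the simulated choices equal the observed ones, which has probability $L:=e^{\ell_\vartheta(y)}$. Repeat trials until the first success. If this takes $K$ trials, set $Z:=-\sum_{1\le j<K}1/j$. Then

$$\mathbf E_\vartheta Z=-\sum_{j\ge1}\frac{(1-L)^j}{j}=\ell_\vartheta(y)\tag{8}$$

Choice probabilities are positive and continuous on $[0,B]^J$, so $L$ is bounded away from zero. By theorems 4.1 and 4.2 and lemma 2.1, the procedure is fast, uniformly in $(\vartheta,y)$.

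Let $w_1,\dots,w_N$ be the values of $U$, of $\zeta$ and of the reward coins generated during the run. Let $f^i_\theta$ be the conditional density that applies to the $i$-th of these, and put

$$\Lambda_\theta:=\prod_{i=1}^N\frac{f^i_\theta(w_i)}{f^i_\vartheta(w_i)}$$

The parameter affects the procedure only through the distributions of its draws. Hence $\mathbf E_\vartheta[Z\Lambda_\theta\mathbf 1\{N=k\}]=\mathbf E_\theta[Z\mathbf 1\{N=k\}]$ for every $k$. Since $Z\le0$ and the procedure halts under every parameter, we can sum over $k$ and apply (8) to get

$$\mathbf E_\vartheta[Z\Lambda_\theta]=\ell_\theta(y)\qquad(\theta\in\Theta)$$

Now let $W:=\sum_{i\le N}(1+M(w_i))$. Apply lemma 2.1, treating the $i$-th draw as a stage with cost $1+M(w_i)$. This gives an $\eta>0$ such that $\mathbf E_\vartheta e^{3\eta W}\le e$ for all $(\vartheta,y)$. We have $|Z|\le K\le W$. When $\|\theta-\vartheta\|\le\eta$, we also have

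$$\Lambda_\theta\le e^{\eta W},\qquad\|\nabla\Lambda_\theta\|\le We^{\eta W},\qquad\|\nabla^2\Lambda_\theta\|\le(W+W^2)e^{\eta W}$$

Thus $Z\Lambda_\theta$ satisfies the required moment bounds on this ball.

Finally, choose smooth functions $\psi_1,\dots,\psi_{\bar l}$ that sum to one on $\Theta$, with $\psi_l$ supported within distance $\eta$ of a point $\vartheta_l\in\Theta$. Run the procedure once at each $\vartheta_l$, and set $\hat\ell_\theta(y):=\sum_l\psi_l(\theta)Z_l\Lambda_{l,\theta}$. *Q.E.D.*

**Algorithm 3:** Unbiased simulated likelihood

1. for each $i\le n$, generate $S$ independent copies $\hat\ell^{\,i,1},\dots,\hat\ell^{\,i,S}$ of $\hat\ell(Y_i)$;
2. return a maximizer $\hat\theta_n$ of $\mathcal L_n(\theta):=(nS)^{-1}\sum_{i,j}\hat\ell^{\,i,j}_\theta$ over $\Theta$.

All draws are made in step 1, and their expected number is $O(nS)$. Evaluating $\mathcal L_n$ at a new parameter requires only the rewards and densities at the recorded points. Let

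$$\mathcal I:=\operatorname{Var}\nabla\ell_{\theta_0}(Y_1),\qquad\Sigma:=\mathbf E\operatorname{Var}\big(\nabla\hat\ell_{\theta_0}(Y_1)\,\big|\,Y_1\big)$$

**THEOREM 5.1** *Let (i)–(iii) hold. For every fixed $S\ge1$, the estimator $\hat\theta_n$ is consistent, and*

$$\sqrt n\,(\hat\theta_n-\theta_0)\xrightarrow{d}N\big(0,\ \mathcal H^{-1}(\mathcal I+\Sigma/S)\,\mathcal H^{-1}\big)$$

*If $S\to\infty$ with $n$, however slowly, then the limit is $N(0,\mathcal H^{-1}\mathcal I\,\mathcal H^{-1})$, the same as for the maximizer of the exact likelihood.*

PROOF: Take $S=1$ first. The summands of $\mathcal L_n$ are IID. They and their second derivatives are continuous on the compact set $\Theta$ and have integrable envelopes, so both classes are Glivenko–Cantelli (van der Vaart, 1998, example 19.8). By lemma 5.1 and dominated convergence, $\mathcal L_n$ and $\nabla^2\mathcal L_n$ converge uniformly to $\mathbf E\,\ell_\theta(Y_1)$ and its Hessian. The envelopes give uniform integrability, so the convergence also holds in mean.

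For general $S$, possibly depending on $n$, the criterion is an average of $S$ criteria of this kind. The triangle inequality gives the same convergence in mean. Consistency now follows from (iii), and expanding the first order condition yields

$$\big(\mathcal H+o_{\mathbf P}(1)\big)\sqrt n\,(\hat\theta_n-\theta_0)=\frac1{\sqrt n}\sum_{i=1}^n\big(\nabla\ell_{\theta_0}(Y_i)+e_i\big)+o_{\mathbf P}(1)$$

where $e_i:=S^{-1}\sum_j\nabla\hat\ell^{\,i,j}_{\theta_0}-\nabla\ell_{\theta_0}(Y_i)$. The score has mean zero because $\theta_0$ is an interior maximizer. By lemma 5.1, $\mathbf E[e_i\,|\,Y_i]=0$ and $\operatorname{Var}e_i=\Sigma/S$. For fixed $S$, apply the central limit theorem. If $S\to\infty$, then $n^{-1/2}\sum_ie_i\to0$ in mean square. *Q.E.D.*

## 6. RATES OF CONVERGENCE AND COSTS

### 6.1. Accuracy and Sample Size

Under the hypothesis of theorem 4.1, average $\lceil B^2\log(2/\alpha)/(2\epsilon^2)\rceil$ runs of Value$(x)$. By Hoeffding's inequality, the result is within $\epsilon$ of $V(x)$ with probability at least $1-\alpha$. For fixed $\rho$, $R$, $G$ and $\alpha$, the expected cost is therefore $O(\epsilon^{-2})$.

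Neither this order nor the order $n$ in section 5 can be improved by methods that learn about transitions only through draws. Suppose that a procedure tosses a $1/2$-coin $\bar N$ times on average. Changing the mean of the coin to $1/2+\delta$, with $0<\delta\le1/4$, changes the distribution of the run by at most $4\delta^2\bar N$ in Kullback–Leibler divergence. Telling the two coins apart thus requires $\bar N$ of order $\delta^{-2}$. In example 4.1 with $m$ constant we have $V(x_0)=\rho Bm$, which gives the first claim.

For the second claim, take two actions in that example. Let one pay $\theta$ at $x_0$ and reach the good state with probability $m$. Let the other pay zero and lead to the bad state. If only initial choices are observed, then $(\theta,m)$ and $(\theta-\rho B\delta,\,m+\delta)$ generate the same data. With $o(n)$ draws, these cannot be distinguished when $m=1/2$ and $\delta=c/\sqrt n$, however large $c$ is. Root-$n$ consistency, uniformly over such models, is then impossible.

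### 6.2. The Logit Case

The constant $C$ in theorem 4.1 depends on the scale $2B$ and can be very large. In case (L) we can do better. Keep algorithm 1, and replace algorithm 2 by the following procedure, in which $\lambda(t):=R\rho^{\lfloor t\rfloor}$.

**Algorithm 4:** Choice$(s,x)$ for logit choice

1. generate $a$ from $\mu$;
2. generate a Poisson process on $(0,s)$ with intensity $\lambda$;
3. at each of its points $t$, in increasing order: if Coin$(\lfloor t\rfloor,x,a)=0$, replace $a$ by Choice$(t,x)$;
4. return $a$.

The current action is tested at increasing horizons, and is redrawn whenever it fails. The total intensity is at most $B$, even for $s=\infty$. Jump processes of this type are standard in the theory of Feynman–Kac flows (Del Moral, 2004), where the redrawing is usually approximated with particles.

**THEOREM 6.1** *In case (L), with algorithms 1 and 4, Choice$(\infty,x)$ returns an action with distribution exactly $\pi_\infty(\cdot\,|\,x)$. Whatever the state and action spaces, its expected number of draws is at most*

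$$\exp\{(R+4\sqrt R)H\}$$

*The same is true if $\mu$ depends on $x$.*

**PROPOSITION 6.1** *Consider case (L) with two actions, uniform $\mu$, $R\ge1$ and $\rho\ge3/4$. Every exact simulator of optimal choices uses at least $2^{H/2-3}$ draws on average in some model.*

Both proofs are in section 8. For fixed $R\ge1$, they show that the logarithm of the best worst-case cost has exact order $H$.

A good approximate solution removes the exponential factor. Suppose that $\tilde Q$ is bounded, that we can sample from $\pi[\tilde Q(x,\cdot)]$, and that the residual $T\tilde Q-\tilde Q$ can be evaluated pointwise and lies in a known interval of length $\delta$. Since $G(q+h)-G(q)=\log\int e^h\,d\pi[q]$, the difference $Q-\tilde Q$ solves a logit model whose reward is the residual and whose base measure is $\pi[\tilde Q(x,\cdot)]$. This model has the same optimal choices as the original. After shifting its rewards by a constant, theorem 6.1 applies with $R=\delta$. If $\delta\le H^{-2}$, an exact choice costs at most $e^5$ transitions and residual evaluations on average.

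## 7. CONCLUSION

For SDPs with bounded rewards and additive IID taste shocks, exact simulation of optimal behavior reduces to a static problem. In the usual discrete choice specifications, it can be done at an expected cost that is bounded independently of the state space. Under standard conditions, these models can then be estimated with a fixed number of simulations per observation, as static models can.

The results have limits. They concern choices and values at given states, and do not produce a uniform approximation of the value function. They count draws, and not the arithmetic inside the static sampler. For shocks other than logit, our static sampler establishes existence and is not designed for practical use. We have not treated unbounded rewards or dynamic games.

## 8. REMAINING PROOFS

PROOF OF THEOREM 4.1, PART 3: Let $C$ now satisfy $\mathbf Ee^{K/C}\le e$ for all $m$. Fix $\eta\in(0,1]$ with $\rho e^\eta<1$, and define

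$$\beta_j:=2(1-\rho)(j+1)\rho^je^{(j+1)\eta},\qquad\lambda:=\eta\exp\Big(-C\sum_{j\ge0}\beta_j\Big),\qquad z_k:=\lambda\prod_{j<k}(1+C\beta_j)$$

The $\beta_j$ are summable, so $\lambda>0$. For all $k\le\infty$,

$$z_k=\lambda+C\sum_{j<k}\beta_jz_j\le\eta\tag{9}$$

We claim that the cost $N$ of Choice$(s,x)$ satisfies $\mathbf Ee^{\lambda N}\le e^{z_k-\lambda}$ whenever $s\le k$. For $k=0$ no draws are made. Suppose that the claim holds for all $j<k$. By successive conditioning, the cost $N_j$ of Coin$(j,x,a)$ satisfies

$$\mathbf Ee^{\lambda N_j}\le e^{(j+1)\lambda+j(z_j-\lambda)}\le e^{(j+1)z_j}\le1+(j+1)z_je^{(j+1)\eta}\tag{10}$$

Let $\gamma:=\sum_{j<k}\beta_jz_j$, and let $N'$ be the cost of answering one request of the static sampler. Coin is called at level $j<k$ with probability at most $(1-\rho)\rho^j/2$, so $\mathbf E[e^{\lambda N'}-1]\le\gamma/4$.

The cost $N'$ may be correlated with the reported outcome. However, each outcome has probability at least $1/4$, and $e^{\lambda N'}-1\ge0$. Hence the expectation of $e^{\lambda N'}$ conditional on either outcome is at most $1+\gamma$. Given the sampler's own randomness and all reported outcomes, the costs of its requests are independent, and each is conditioned only on its own outcome. By (9) we have $\gamma\le1/C$, so (1) gives

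$$\mathbf Ee^{\lambda N}\le\mathbf E(1+\gamma)^K\le e^{C\gamma}=e^{z_k-\lambda}$$

This proves the claim for all finite $k$, and the same step then proves it for $k=\infty$. Thus Choice is fast. For Value, the claim and (10) give $\mathbf Ee^{\lambda N}\le e^\eta\sum_j(1-\rho)\rho^je^{(j+1)\eta}<\infty$. *Q.E.D.*

PROOF OF THEOREM 4.2, PART 3: *Necessity.* We follow the argument of Nacu and Peres (2005) for a single coin. Take a fast static sampler of scale $b$. Let $p_{a,j}(m)$ be the probability that it returns $a$ after exactly $j$ tosses. This is a linear combination, with nonnegative coefficients, of products of $j$ factors of the form $m(a')$ or $1-m(a')$.

Fix $m$ in the interior of $[1/4,3/4]^J$. If $z\in\mathbb C^J$ is within $\eta/4$ of $m$ in each coordinate, then $|p_{a,j}(z)|\le(1+\eta)^jp_{a,j}(m)$. For small $\eta$, these bounds are summable by (1). Hence $\partial_aG(bm)=\sum_jp_{a,j}(m)$ is analytic near $m$. Since $b$ is arbitrary and $\nabla G$ is unchanged by adding constants to its argument, $G$ is analytic on $\mathbb R^J$.

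*Positivity.* Let $G$ be analytic. The function $\partial_aG$ is nonnegative, is nondecreasing in $q_a$, and tends to one as $q_a\to\infty$. If it vanished at a point, it would vanish on a half-line, and by analyticity on the whole line. This is impossible.

*Sufficiency.* Call a function $f$ on $[1/4,3/4]^J$ *attainable* if some fast procedure, tossing the given coins, has uniformly bounded output with mean $f(m)$. Polynomials are attainable, by multiplying independent tosses.

Suppose that $f$ is attainable and takes values in $[\alpha,\beta]$, and let $\alpha'<\alpha$ and $\beta'>\beta$. We first show that the output can be taken in $\{\alpha',\beta'\}$. Choose $c$ bounding the original output, $|\alpha|$ and $|\beta|$. Randomized rounding gives a $p$-coin with $p=1/2+f(m)/(4c)$. As $f(m)$ ranges over $[\alpha,\beta]$, $p$ ranges over a closed subinterval of $(0,1)$. On that interval, $(f(m)-\alpha')/(\beta'-\alpha')$ is an affine function of $p$ with values in $(0,1)$. Theorem 2.1 and lemma 2.1 now give the required procedure.

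Next we show that every real analytic $f$ is attainable. Use coordinates $t_a:=4m(a)-2\in[-1,1]$. For some $\sigma>1$, the function $f$ extends holomorphically to a neighborhood of the product of $J$ closed regions bounded by the ellipse $\mathcal E:=\{(w+w^{-1})/2:|w|=\sigma\}$. Let $\chi$ be the Chebyshev polynomial of degree $d$, with $d$ so large that $(\sigma^d-\sigma^{-d})/2\ge4$. Then $|\chi|\le1$ on $[-1,1]$ and $|\chi|\ge4$ on $\mathcal E$. For $t\in[-1,1]$ and $z\in\mathcal E$,

$$\frac1{z-t}=\frac{\chi(z)-\chi(t)}{z-t}\sum_{j\ge0}\frac{\chi(t)^j}{\chi(z)^{j+1}}$$

The first factor on the right is a polynomial in $(z,t)$ of degree less than $d$ in $t$. Substituting into Cauchy's formula in each coordinate, and taking real parts, we obtain

$$f=\sum_{i\in\{0,\dots,d-1\}^J}\ \sum_{j\in\{0,1,\dots\}^J}c_{ij}\prod_{a=1}^Jt_a^{i_a}\chi(t_a)^{j_a},\qquad|c_{ij}|\le c'\,4^{-|j|}$$

where $|j|:=\sum_aj_a$ and $c'$ is a constant. By the previous paragraph, $t_a$ and $\chi(t_a)$ have fast unbiased estimates with values in $\{-2,2\}$. Draw $i$ uniformly, and draw $j$ with probability $2^{-J-|j|}$. Multiply independent estimates of the $|i|+|j|$ factors, and multiply the result by $c_{ij}d^J2^{J+|j|}$. The output has mean $f(m)$ and is bounded by $c'd^J2^{dJ}$. The procedure is fast by lemma 2.1.

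In particular, $f_a(m):=\partial_aG(bm)/2$ is attainable. By positivity, its range is a compact subset of $(0,1)$, so we can produce an $f_a(m)$-coin by a fast procedure. Choose $a$ uniformly and toss this coin. Return $a$ if it shows 1, and repeat otherwise. Each round succeeds with probability $1/(2J)$, and the output has distribution $\pi[bm]$. A final application of lemma 2.1 shows that this sampler is fast. *Q.E.D.*

PROOF OF THEOREM 6.1: Lemma 3.1 and the argument below are unchanged if $\mu$ depends on $x$. As before, we use induction on the level. Suppose that Coin is correct at all levels below $k$, and fix $s\le k$ and $x$. Once all finite levels are settled, the argument applies to $k=\infty$.

*Termination.* Let $\Lambda(t):=\int_0^t\lambda$. Consider the tree of tests that algorithm 4 would perform at $x$ if every test failed, ignoring the work inside Coin. The actual tests form a subset of this tree. A test at $t$ is reached through a chain $s>t_1>\dots>t_i>t$ of Poisson points. The expected density of tests at $t$ is therefore

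$$\lambda(t)\sum_{i\ge0}\frac{(\Lambda(s)-\Lambda(t))^i}{i!}=\lambda(t)\,e^{\Lambda(s)-\Lambda(t)}\tag{11}$$

This is integrable, so the procedure halts almost surely.

*Correctness.* Let $\kappa_t$ be the distribution of Choice$(t,x)$. It is also the distribution of the current action in Choice$(s,x)$ after the points below $t$ have been processed. Write $g_t:=h_{\lfloor t\rfloor}(x,\cdot)$. At a Poisson point $t$, the current action $a$ is replaced with probability $1-g_t(a)$ by an independent draw from $\kappa_t$. Hence, for bounded $f$ and $s'\le s$,

$$\kappa_{s'}(f)=\mu(f)+\int_0^{s'}\lambda(t)\big[\kappa_t(g_tf)-\kappa_t(g_t)\,\kappa_t(f)\big]\,dt$$

Since $\partial_tQ_t(x,\cdot)=\lambda(t)g_t$ for noninteger $t$, the distributions $\pi_t(\cdot\,|\,x)$ satisfy the same equation. The distance $\Delta(t):=\sup_{|f|\le1}|\kappa_t(f)-\pi_t(f\,|\,x)|$ therefore obeys $\Delta(s')\le3\int_0^{s'}\lambda\Delta$. By Gronwall's inequality, $\Delta=0$. Equation (3) now shows that Coin is correct at level $k$.

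*Cost.* Write $\lambda_k:=R\rho^k$. Integrating (11) over $[j,j+1)$, we find by induction that the expected costs of Choice$(s,x)$, for $s\le k$, and of Coin$(k,x,a)$ are bounded respectively by

$$d_k:=\sum_{j<k}(e^{\lambda_j}-1)\,e^{\lambda_{j+1}+\dots+\lambda_{k-1}}\,c_j,\qquad c_k:=1+\sum_{j=1}^k(1+d_j)$$

The expected cost for $s=\infty$ is at most $\lim_kd_k$. Let $D_k:=1+d_k$. Using $e^{\lambda_k}-1\le\lambda_ke^{\lambda_k}$, we have

$$D_{k+1}\le e^{\lambda_k}(D_k+\lambda_kc_k),\qquad c_{k+1}=c_k+D_{k+1}$$

Set $W_k:=D_k+\sqrt{\lambda_k}\,c_k$, so that $W_0=1+\sqrt R$. Since $\lambda_k$ is decreasing,

$$W_{k+1}\le(1+\sqrt{\lambda_k})D_{k+1}+\sqrt{\lambda_k}\,c_k\le e^{\lambda_k}\big(1+\sqrt{\lambda_k}+\lambda_k\big)W_k\le e^{\lambda_k+\frac32\sqrt{\lambda_k}}\,W_k$$

Now $\sum_k\lambda_k=RH$ and $\sum_k\sqrt{\lambda_k}=\sqrt R/(1-\sqrt\rho)\le2\sqrt R\,H$. Thus

$$d_k\le W_k\le(1+\sqrt R)\,e^{(R+3\sqrt R)H}\le e^{(R+4\sqrt R)H}$$

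for every $k$. *Q.E.D.*

PROOF OF PROPOSITION 6.1: We hide a reward in a binary tree, as in Kearns, Mansour and Ng (2002). Let $k:=\lfloor H/2\rfloor$. The states are the binary strings of length less than $k$, together with a good and a bad absorbing state. The reward is 1 in the good state and 0 elsewhere. At strings of length less than $k-1$, the action is appended to the string. There remain $2^k$ terminal state-action pairs.

In the reference model, all terminal pairs lead to the bad state. Each action then has probability $1/2$ at the empty string. Now redirect one terminal pair to the good state, whose value is $H$. Since $G(q)\ge\max_aq_a-\log2$ and $H\ge4$, the first action on the path to this pair has value at least

$$\rho^kH-(k-1)\log2\ \ge\ H-k-(k-1)\log2\ \ge\ \frac H2(1-\log2)+\log2\ >\ \log3$$

The other action has value zero, so the first is chosen with probability at least $3/4$.

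Run the simulator on the two models with the same randomness. The runs coincide until a transition is drawn at the redirected pair. In the reference model, that pair must therefore be queried with probability at least $1/4$. Summing over the $2^k$ pairs, the expected number of draws is at least $2^{k-2}\ge2^{H/2-3}$. *Q.E.D.*

## REFERENCES

[1] Ackerberg, D. A. (2009): "A New Use of Importance Sampling to Reduce Computational Burden in Simulation Estimation," *Quantitative Marketing and Economics,* 7, 343–376.

[2] Beck, C., A. Jentzen, K. Kleinberg and T. Kruse (2025): "Nonlinear Monte Carlo Methods with Polynomial Runtime for Bellman Equations of Discrete Time High-Dimensional Stochastic Optimal Control Problems," *Applied Mathematics and Optimization,* 91.

[3] Belomestny, D. (2026): "The Cost of Solving a Discounted Bellman Equation at One State," arXiv:2612.24076.

[4] Bray, R. L. (2022): "A Comment on 'Using Randomization to Break the Curse of Dimensionality'," *Econometrica,* 90, 1915–1929.

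[5] DeGroot, M. H. (1959): "Unbiased Sequential Estimation for Binomial Populations," *Annals of Mathematical Statistics,* 30, 80–101.

[6] Del Moral, P. (2004): *Feynman–Kac Formulae,* Springer, New York.

[7] Dughmi, S., J. Hartline, R. Kleinberg and R. Niazadeh (2021): "Bernoulli Factories and Black-Box Reductions in Mechanism Design," *Journal of the ACM,* 68 (2).

[8] Grill, J.-B., O. Darwiche Domingues, P. Ménard, R. Munos and M. Valko (2019): "Planning in Entropy-Regularized Markov Decision Processes and Games," *Advances in Neural Information Processing Systems,* 32.

[9] Hotz, V. J., R. A. Miller, S. Sanders and J. Smith (1994): "A Simulation Estimator for Dynamic Models of Discrete Choice," *Review of Economic Studies,* 61, 265–289.

[10] Keane, M. P. and K. I. Wolpin (1994): "The Solution and Estimation of Discrete Choice Dynamic Programming Models by Simulation and Interpolation: Monte Carlo Evidence," *Review of Economics and Statistics,* 76, 648–672.

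[11] Keane, M. S. and G. L. O'Brien (1994): "A Bernoulli Factory," *ACM Transactions on Modeling and Computer Simulation,* 4, 213–219.

[12] Kearns, M., Y. Mansour and A. Y. Ng (2002): "A Sparse Sampling Algorithm for Near-Optimal Planning in Large Markov Decision Processes," *Machine Learning,* 49, 193–208.

[13] McFadden, D. (1989): "A Method of Simulated Moments for Estimation of Discrete Response Models Without Numerical Integration," *Econometrica,* 57, 995–1026.

[14] Meunier, M., C. Reisinger and Y. Zhang (2025): "Efficient Learning for Entropy-Regularized Markov Decision Processes via Multilevel Monte Carlo," arXiv preprint.

[15] Nacu, Ş. and Y. Peres (2005): "Fast Simulation of New Coins from Old," *Annals of Applied Probability,* 15, 93–115.

[16] Nguyen, H. N. and K. Onak (2008): "Constant-Time Approximation Algorithms via Local Improvements," *Proceedings of the 49th IEEE Symposium on Foundations of Computer Science,* 327–336.

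[17] Pakes, A. and D. Pollard (1989): "Simulation and the Asymptotics of Optimization Estimators," *Econometrica,* 57, 1027–1057.

[18] Pál, J. and J. Stachurski (n.d.): "Value Function Iteration Using Monte Carlo," manuscript.

[19] Rust, J. (1987): "Optimal Replacement of GMC Bus Engines: An Empirical Model of Harold Zurcher," *Econometrica,* 55, 999–1033.

[20] Rust, J. (1997): "Using Randomization to Break the Curse of Dimensionality," *Econometrica,* 65, 487–516.

[21] Syed, Y. and G. Wang (2023): "Optimal Randomized Multilevel Monte Carlo for Repeatedly Nested Expectations," *Proceedings of the 40th International Conference on Machine Learning.*

[22] van der Vaart, A. W. (1998): *Asymptotic Statistics,* Cambridge University Press, Cambridge.

[23] van Opheusden, B., L. Acerbi and W. J. Ma (2020): "Unbiased and Efficient Log-Likelihood Estimation with Inverse Binomial Sampling," *PLoS Computational Biology,* 16, e1008483.
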